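# Short walks in a crowded neighborhood: Partial monitoring regret without the number of actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally observable partial monitoring games have regret of order $\sqrt n$, but the known worst-case bounds grow polynomially with the number of actions. We show that this dependence can be removed. Every nondegenerate locally observable game with $E$ outcomes and $F$ feedback symbols has adversarial minimax regret $\tilde O(\sqrt{FE^3n})$, and there are such games with two symbols and regret $\Omega(\min\{n,\sqrt{E^3n}\})$. For every fixed alphabet this determines the worst case up to logarithmic factors. When degenerate actions are allowed the number of actions can still be removed, but the worst-case dependence on the outcomes becomes $E^{(1/2+o(1))E}$.

## 1 Introduction

In partial monitoring a learner repeatedly chooses one of $K$ actions against an adversary who has chosen one of $E$ outcomes. The pair determines a loss, which stays hidden, and one of $F$ feedback symbols, which the learner sees. The goal is to compete over $n$ rounds with the best fixed action.

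When the actions are assortments, rankings or allocations, $K$ is often exponential in $E$. This is harmless if the learner observes its loss, because the game is then a linear bandit with regret $\tilde O(E\sqrt n)$ [Bubeck et al., 2012]. We ask whether the number of actions is harmless in *every* game with $\sqrt n$ regret. The difficulty is that such games only promise that neighboring actions can be compared. Distant actions are compared through a chain of neighbors, and every link adds noise.

The model goes back to Rustichini [1999], and the regret used here to Piccolboni and Schindelhauer [2001]. Antos et al. [2013] classified games with two outcomes. Foster and Rakhlin [2012] and Bartók et al. [2014] showed that local observability yields the $\sqrt n$ rate in nondegenerate games, and Lattimore and Szepesvári [2019a] extended this to all finite games. The best general bound for nondegenerate locally observable games is $O(FK^{3/2}\sqrt{n\log K})$ [Lattimore and Szepesvári, 2019b, 2020; Tsuchiya et al., 2024].

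Several lines of work address large action sets. Under a stronger observability assumption, Bartók [2013] and Lattimore and Szepesvári [2019a] replace the polynomial dependence on $K$ by a dependence on the number of actions that can be optimal simultaneously. That number can equal $K$. Lin et al. [2014] and Chaudhuri and Tewari [2016] obtain $n^{2/3}$ rates for stochastic combinatorial games. In linear partial monitoring, Kirschner et al. [2023] and Di Gennaro et al. [2025] obtain $\sqrt n$ rates in terms of game-dependent alignment constants. To our knowledge it has remained open whether local observability implies regret $f(E)\,\tilde O(\sqrt n)$ for any function $f$.

**Contributions**

- We give an algorithm with regret $\tilde O(\sqrt{FE^3n})$ in every nondegenerate locally observable game. The bound contains neither $K$ nor any other game-dependent constant.
- We prove a lower bound of $\Omega(\min\{n,\sqrt{E^3n}\})$ with binary feedback. The exponent $3/2$ is therefore optimal for every fixed $F\ge2$, and these games can be harder than linear bandits of the same dimension. For growing $F$ a gap of $\sqrt F$ remains.
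- For degenerate games we prove an upper bound that is also free of $K$, and show that its dependence $E^{(1/2+o(1))E}$ is unavoidable.

Our starting point is the method of Lattimore and Szepesvári [2019a]. They reduce global comparisons to neighboring ones by following a segment through the cell decomposition, estimate neighboring differences using a bipartite graph of symbols, and redistribute probability towards informative actions. We develop versions of these three steps in which the actions are never counted.

Other ingredients have the following sources. Bonifas and Dadush [2015] and Dadush and Hähnle [2016] perturb a segment at random to bound the number of cells it crosses. Here that number is unbounded, and we control the Euclidean length of the walk instead. We use the smoothing analysis of follow the perturbed leader [Abernethy et al., 2014], with a covariance that accumulates in the spirit of AdaGrad [Duchi et al., 2011]. Choosing the sampling distribution by a convex program follows Lattimore and Szepesvári [2020] and Di Gennaro et al. [2025]. Gaussian widths were combined with experimental design for stochastic bandits by Wagenmaker et al. [2021].

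**Problem setup** A game $G=(\mathcal L,\Phi)$ consists of known matrices $\mathcal L\in[0,1]^{K\times E}$ and $\Phi\in[F]^{K\times E}$. The adversary fixes outcomes $i_1,\dots,i_n\in[E]$ in advance. In round $t$ the learner chooses $A_t\in[K]$ and observes $\Phi_{A_ti_t}$. Write $\ell_a$ for row $a$ of $\mathcal L$ and $u_t=e_{i_t}$. The regret and minimax regret are
$$R_n=\max_{a\in[K]}\sum_{t=1}^n\langle\ell_{A_t}-\ell_a,u_t\rangle,\qquad R_n^*(G)=\inf_{\text{policies}}\ \max_{i_1,\dots,i_n}\mathbb E[R_n].$$
Throughout, $E\ge2$ and $n\ge3$. The probability simplex in $\mathbb R^E$ is $\mathcal P$, the Euclidean norm is $\|\cdot\|$, and $\mathbb E_{t-1}$ is expectation given the first $t-1$ rounds. The *gap* of $y\in\operatorname{conv}\{\ell_1,\dots,\ell_K\}$ at $u\in\mathcal P$ is
$$\Delta_u(y)=\langle y,u\rangle-\min_a\langle\ell_a,u\rangle\in[0,1].$$

**Cell decomposition** The cell of action $a$ is $C_a=\{u\in\mathcal P:\Delta_u(\ell_a)=0\}$. An action is *Pareto optimal* if its cell has dimension $E-1$, and *degenerate* if its cell is nonempty and of smaller dimension. Actions with equal loss vectors are *duplicates*. We call a game *nondegenerate* if it has neither degenerate actions nor duplicates. Pareto optimal actions $a,b$ are *neighbors* if $C_a\cap C_b$ has dimension $E-2$, in which case $\mathcal N_{ab}=\{c:C_a\cap C_b\subseteq C_c\}$.

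**Lemma 1** (Bartók et al., 2014, Lemma 11). *If $a,b$ are neighbors and $c\in\mathcal N_{ab}$, then $\ell_c$ is a convex combination of $\ell_a$ and $\ell_b$.*

A strict convex combination has cell $C_a\cap C_b$, so $\mathcal N_{ab}=\{a,b\}$ in nondegenerate games.

**Observability** A game is *locally observable* if for all neighbors $a,b$ there is a function $g:\mathcal N_{ab}\times[F]\to\mathbb R$ with
$$\ell_{bi}-\ell_{ai}=\sum_{c\in\mathcal N_{ab}}g(c,\Phi_{ci})\qquad\text{for all }i\in[E].$$

**Example 1** A shop has $2k+1$ products. Each day it stocks $k$ of them, omits $k$, and puts the remaining one on a trial shelf. The outcome is the product a customer wants, or $0$ if the customer is browsing. The loss is $0$, $1/2$ or $1$ according as the wanted product is stocked, on trial or omitted. Browsing costs nothing. The only feedback is a sensor that fires when the customer is browsing or wants the trial product.

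This game is nondegenerate and locally observable (Appendix E). It has $E=2k+2$ and $F=2$, while $K=(2k+1)\binom{2k}{k}$. All $K$ actions are optimal at the uniform distribution.

## 2 Main theorems

In both theorems $c,C>0$ are universal constants.

**Theorem 1.**

*(a) Every nondegenerate locally observable game satisfies*
$$R_n^*(G)\le C\sqrt{FE^3n\log E}\,\log n .$$

*(b) For every $E\ge4$ there is a nondegenerate locally observable game with $E$ outcomes and $F=2$ such that $R_n^*(G)\ge c\min\{n,\sqrt{E^3n}\}$ for all $n$.*

Relabeling the symbols in each row ensures that $F\le E$, so the regret is $\tilde O(E^2\sqrt n)$ for any alphabet.

**Theorem 2.**

*(a) Every locally observable game satisfies $R_n^*(G)\le CE^{(E+5)/2}\sqrt{n\log E}\,\log n$.*

*(b) There are locally observable games $G_E$ with $E$ outcomes, $E+1$ actions and $F=2$ such that $\liminf_{n\to\infty}R_n^*(G_E)/\sqrt n\ge E^{(1/2-o(1))E}$ as $E\to\infty$.*

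The upper bounds follow from Theorem 3 and Lemma 3 below. The lower bounds are proved in Appendix E.

## 3 Short walks between neighbors

**Preprocessing** An action with a tiny cell may be awkward to reach, so we replace best responses by smoothed ones. For almost every $x\in\mathbb R^E_+$ a unique loss vector $\ell(x)$ minimizes $\langle\ell_a,x\rangle$. Let $\xi$ be uniform on $[0,1]^E$ and define, for $v\in\mathcal P$,
$$\bar\ell(v)=\mathbb E\Big[\ell\Big(v+\frac{\xi}{nE}\Big)\Big],\qquad \mathcal Y=\{\bar\ell(v):v\in\mathcal P,\ nv\in\mathbb Z^E\}.$$
The perturbation has $1$-norm at most $1/n$. Hence $\ell(v+\xi/(nE))$ has gap at most $1/n$ at $v$, and so does $\bar\ell(v)$. Competing with the finite set $\mathcal Y$ therefore costs at most one unit of regret.

The next lemma is the geometric core of the paper. Any two smoothed responses are joined by a short flow through neighbors, and this flow uses actions whose gap is on average comparable to that of its endpoint. No observability is needed.

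**Lemma 2.** *Let $\Lambda=18E\sqrt{\log n}$. For all $u,v\in\mathcal P$ there are weights $w_{ab}\ge0$ on ordered pairs of neighbors such that*

*(a) $\bar\ell(v)-\bar\ell(u)=\sum w_{ab}(\ell_b-\ell_a)$;*

*(b) $\sum w_{ab}\|\ell_b-\ell_a\|\le\Lambda$;*

*(c) $\sum w_{ab}\|\ell_b-\ell_a\|\max\{\Delta_u(\ell_a),\Delta_u(\ell_b)\}\le2\Lambda\big(\Delta_u(\bar\ell(v))+1/n\big)$.*

The proof is in Appendix A.

**Estimating loss differences** A *probe* is a tuple $z=(a,b,S,S')$ with $a,b\in[K]$ and $S,S'\subseteq[F]$. To run it, toss a fair coin.

- On heads, play $a$ and return $\omega=1$ if the feedback lies in $S$, and $\omega=-1$ otherwise.
- On tails, play $b$ and return $\omega=-1$ if the feedback lies in $S'$, and $\omega=1$ otherwise.

The expected loss vector of the probe is $\ell_z=(\ell_a+\ell_b)/2$. Under outcome $i$ the mean of $\omega$ is
$$\chi_{zi}=\mathbb 1\{\Phi_{ai}\in S\}-\mathbb 1\{\Phi_{bi}\in S'\}\in\{-1,0,1\}.$$
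We say that $V\ge1$ is a *probe constant* of $G$ if every pair of neighbors $a,b$ has a representation
$$\ell_b-\ell_a=\sum_zc_z\chi_z\qquad\text{with}\qquad\sum_z|c_z|\,\|\chi_z\|\le V\|\ell_b-\ell_a\| \tag{1}$$
that uses only probes whose two actions lie in $\mathcal N_{ab}$.

**Lemma 3.** *Every locally observable game has probe constant $E^{1+E/2}$. If it is also nondegenerate, then it has probe constant $\sqrt{2F}$.*

The proof is in Appendix B. The weight $\|\chi_z\|$ in (1) has a useful second meaning. There are at most $(2E)^s$ vectors in $\{-1,0,1\}^E$ with squared norm $s$, so up to a logarithm this weight is the price of a Gaussian union bound over such vectors. Define
$$\Gamma=3V\Lambda\sqrt{\log E}=54\,VE\sqrt{\log(E)\log(n)}.$$

**Lemma 4.** *Let $u\in\mathcal P$ and $c_0,c_1\ge0$. Suppose that $W$ is a centered Gaussian vector with $\operatorname{Var}\langle\chi_z,W\rangle\le c_0+c_1\Delta_u(\ell_z)$ for every probe $z$. Then every random element $y$ of $\mathcal Y$, however it depends on $W$, satisfies*
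$$|\mathbb E\langle y,W\rangle|\le\Gamma\sqrt{c_0+2c_1\big(\mathbb E[\Delta_u(y)]+1/n\big)}.$$

*Proof.* Let $M$ be the maximum of $|\langle\chi,W\rangle|/(\|\chi\|\sqrt{\operatorname{Var}\langle\chi,W\rangle})$ over those $\chi\in\{-1,0,1\}^E$ for which the variance is positive, with $M=0$ if there are none. For $x\ge2\log(4E)$,
$$\mathbb P(M^2>x)\le\sum_{s\ge1}(2E)^se^{-sx/2}\le4Ee^{-x/2}.$$
Therefore $\mathbb E[M^2]\le2\log(4E)+2\le9\log E$.

For neighbors $a,b$, equation (1) and Lemma 1 show that almost surely
$$|\langle\ell_b-\ell_a,W\rangle|\le MV\|\ell_b-\ell_a\|\sqrt{c_0+c_1\max\{\Delta_u(\ell_a),\Delta_u(\ell_b)\}}.$$
Sum this against the weights of Lemma 2 and apply Cauchy–Schwarz. Simultaneously for all $y\in\mathcal Y$,
$$|\langle y-\bar\ell(u),W\rangle|\le MV\Lambda\sqrt{c_0+2c_1(\Delta_u(y)+1/n)}.$$
Since $\mathbb E\langle\bar\ell(u),W\rangle=0$, taking expectations and applying Cauchy–Schwarz again gives the result. ∎

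## 4 Algorithm for locally observable games

Fix a game with probe constant $V$, and let $T$ be the span of the vectors $\chi_z$. By (1) and Lemma 2(a), differences of elements of $\mathcal Y$ lie in $T$. All matrices, inverses and Gaussian distributions in the algorithm and its analysis are taken on $T$. For almost every $x\in T$ a unique *leader* $y(x)$ minimizes $\langle y,x\rangle$ over $\mathcal Y$.

For a distribution $p$ over probes write
$$\ell_p=\sum_zp_z\ell_z,\qquad Q(p)=\sum_zp_z\chi_z\chi_z^\top.$$
By the theorem of Kiefer and Wolfowitz [1960], there is a distribution $\pi$ such that $Q(\pi)$ is invertible and $\chi_z^\top Q(\pi)^{-1}\chi_z\le\dim T\le E$ for all $z$. Let $p^+=(1-1/n)p+\pi/n$.

> **Algorithm 1: NeighborhoodWalk**
>
> **Input** $\mathcal L,\Phi,n,\lambda$. Set $\hat U_1=0$ and $\Sigma_1=E\lambda\,Q(\pi)^{-1}$.
>
> **For** $t=1,\dots,n$:
>
> 1. Let $m_t$ be the mean of $y(X)$ for $X\sim N(\hat U_t,\Sigma_t)$.
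> 2. Find a distribution $p_t$ over probes that minimizes
> $$\max_{u\in\mathcal P}\langle\ell_p-m_t,u\rangle+\lambda\operatorname{tr}\big(\Sigma_t^{-1}Q(p^+)^{-1}\big).$$
> 3. Sample $Z_t\sim p_t^+$ and run this probe to obtain $\omega_t$.
> 4. Set $Q_t=Q(p_t^+)$ and $\hat u_t=\omega_tQ_t^{-1}\chi_{Z_t}$.
> 5. Update $\hat U_{t+1}=\hat U_t+\hat u_t$ and $\Sigma_{t+1}=\Sigma_t+Q_t^{-1}$.

**Description** Line 1 computes the expected loss vector of a perturbed leader. Line 2 redistributes probability towards informative probes, paying for any increase in loss under the worst outcome. The estimator satisfies
$$\mathbb E_{t-1}\langle x,\hat u_t\rangle=\langle x,u_t\rangle\ \text{ for all }x\in T,\qquad\mathbb E_{t-1}[\hat u_t\hat u_t^\top]=Q_t^{-1}. \tag{2}$$
Line 5 thus enlarges the perturbation in the directions where the estimates have been noisy.

**Remark 1.** The algorithm never constructs the walks of Lemma 2. They are used to show that the distribution found in Line 2 is informative enough. We make no claim of computational efficiency, since both $\mathcal Y$ and the set of probes are large.

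**Theorem 3.** *If $G$ has probe constant $V$ and Algorithm 1 is run with $\lambda=\Gamma\sqrt{n/(E\log n)}$, then*
$$\mathbb E[R_n]\le19\,\Gamma\sqrt{nE\log n}=1026\,VE^{3/2}\sqrt{n\log E}\,\log n .$$

The proof uses two lemmas, which are established in Appendices C and D. Let
$$\alpha_t=\operatorname{tr}(\Sigma_t^{-1}Q_t^{-1}),\qquad\sigma_{tz}^2=\chi_z^\top Q_t^{-1}\Sigma_t^{-1}Q_t^{-1}\chi_z .$$

**Lemma 5.** *There is a $\bar u_t\in\mathcal P$, determined by the first $t-1$ rounds, such that*

*(a) $\mathbb E_{t-1}\langle\ell_{A_t}-m_t,u_t\rangle\le\lambda\alpha_t-\Delta_{\bar u_t}(m_t)+1/n$;*

*(b) $\sigma_{tz}^2\le2\alpha_t+2\Delta_{\bar u_t}(\ell_z)/\lambda$ for every probe $z$;*

*(c) $\alpha_t\le2/\lambda$, and $\sigma_{tz}^2\le6/\lambda$ for every probe $z$.*

Fix $y_0\in\mathcal Y$ and define the concave function $h(x)=\min_{y\in\mathcal Y}\langle y-y_0,x\rangle$ on $T$. Let $\Psi(x,\Sigma)$ be the mean of $h$ under $N(x,\Sigma)$, and write $\Psi_t=\Psi(\hat U_t,\Sigma_t)$.

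**Lemma 6.** *If $\lambda\ge32E$, then*
$$\langle m_t-y_0,u_t\rangle\le\mathbb E_{t-1}[\Psi_{t+1}]-\Psi_t+\Delta_{\bar u_t}(m_t)+\lambda\alpha_t+\frac{9\Gamma^2}{\lambda}+\frac1n .$$

*Proof of Theorem 3.* Let $B=\Gamma\sqrt{nE\log n}$. The claim is trivial if $B\ge n$, so assume that $B<n$. Then $\lambda\ge\Gamma^2\ge32E$.

Add Lemmas 5(a) and 6. The gap terms cancel, and summing over rounds gives
$$\mathbb E\sum_{t=1}^n\langle\ell_{A_t}-y_0,u_t\rangle\le\mathbb E[\Psi_{n+1}]-\Psi_1+2\lambda\,\mathbb E\sum_{t=1}^n\alpha_t+\frac{9n\Gamma^2}\lambda+2 .$$
We bound the first three terms in turn.

Let $y^*=\bar\ell(\frac1n\sum_tu_t)\in\mathcal Y$. Since $h(x)\le\langle y^*-y_0,x\rangle$ for all $x\in T$, equation (2) yields
$$\mathbb E[\Psi_{n+1}]\le\sum_t\langle y^*-y_0,u_t\rangle\le1+\min_a\sum_t\langle\ell_a-y_0,u_t\rangle .$$

For $W\sim N(0,\Sigma_1)$ we have $\operatorname{Var}\langle\chi_z,W\rangle\le E^2\lambda$. Lemma 4 with $c_1=0$ gives
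$$-\Psi_1=-\mathbb E\langle y(W),W\rangle\le\Gamma E\sqrt\lambda\le E\lambda\le B.$$

Finally, $\alpha_t\le1$ and $\det\Sigma_{t+1}\ge(1+\alpha_t)\det\Sigma_t$, while $Q_t^{-1}\preceq nQ(\pi)^{-1}$. Hence
$$\sum_t\alpha_t\le2\log\frac{\det\Sigma_{n+1}}{\det\Sigma_1}\le2E\log\Big(1+\frac{n^2}{E\lambda}\Big)\le4E\log n .$$
Altogether $\mathbb E[R_n]\le3+B+8B+9B\le19B$. ∎

## 5 Summary and open problems

Local observability gives a regret bound that does not involve the number of actions. For nondegenerate games with a fixed alphabet the worst case is $\tilde\Theta(\min\{n,E^{3/2}\sqrt n\})$. Degenerate actions leave the exponent of the horizon unchanged, but make the dependence on the number of outcomes superexponential.

Three questions remain. For unrestricted alphabets, the worst-case exponent of $E$ in nondegenerate games lies between $3/2$ and $2$, and we do not know its value. We also do not know whether the factor $\log n$ can be removed without reintroducing $K$. Finally, it would be useful to attain these bounds in time polynomial in $E$ and $n$, given an oracle for best responses.

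## A Proof of Lemma 2

Keep one representative of each Pareto optimal loss vector, and extend its cell to a cone in $\mathbb R_+^E$. These cones cover $\mathbb R^E_+$ and have disjoint interiors. The intersection of the cones of two neighbors $a,b$ is called a *wall*. It has dimension $E-1$ and normal vector $\ell_b-\ell_a$.

Every other intersection of two or more cones has dimension at most $E-2$. For three cones this holds because otherwise their loss vectors would be collinear, and the middle one would not be Pareto optimal.

Call a segment from $X$ to $Y$ in $\mathbb R^E_+$ *generic* if it avoids these low-dimensional intersections and neither endpoint lies on a hyperplane $(\ell_a-\ell_b)^\perp$ with $\ell_a\ne\ell_b$. The segment is almost surely generic when $X$ and $Y$ are independent and have densities.

Along a generic segment $x(s)=(1-s)X+sY$, the optimal representative changes at times $0<s_1<\dots<s_k<1$. It runs through actions $a_0,\dots,a_k$ in which consecutive members are neighbors. We call this the *walk* from $X$ to $Y$, and define
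$$\delta_j=\ell_{a_j}-\ell_{a_{j-1}},\qquad\beta_j=\langle\delta_j,X-Y\rangle .$$
The *length* of the walk is $\sum_j\|\delta_j\|$. Concavity of $s\mapsto\min_a\langle\ell_a,x(s)\rangle$ and the identity $\langle\delta_j,x(s_j)\rangle=0$ give
$$\beta_j>0,\qquad\langle\delta_j,X\rangle=s_j\beta_j. \tag{3}$$

**Lemma 7.** *Let $X$ be uniform on an axis-parallel cube $D\subset\mathbb R_+^E$ of side $\rho$, and let $Y\in\mathbb R_+^E$ be a fixed point on none of the hyperplanes above. For every measurable $\psi\ge0$,*
$$\mathbb E\sum_j\psi(s_j)\frac{\|\delta_j\|^2}{\beta_j}\le\frac E\rho\int_0^1\frac{\psi(s)}{1-s}\,ds .$$

*Proof.* For a wall $\mathcal W$, let $\delta_{\mathcal W}$ be the difference of its two loss vectors and let $\nu_{\mathcal W}=\delta_{\mathcal W}/\|\delta_{\mathcal W}\|$. We first show that every axis-parallel cube $D'\subset\mathbb R_+^E$ of side $r$ satisfies
$$\sum_{\mathcal W}\|\delta_{\mathcal W}\|\operatorname{area}(\mathcal W\cap D')\le Er^{E-1}, \tag{4}$$
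where area means $(E-1)$-dimensional volume.

Along almost every line through $D'$ parallel to $e_i$, the concave function $\min_a\langle\ell_a,x\rangle$ has slope in $[0,1]$, and the slope drops by $|\delta_{\mathcal W,i}|$ at each wall the line meets. These drops sum to at most $1$. The projection of $\mathcal W\cap D'$ along $e_i$ has area $|\nu_{\mathcal W,i}|\operatorname{area}(\mathcal W\cap D')$. Integrating over the lines gives
$$\sum_{\mathcal W}|\delta_{\mathcal W,i}|\,|\nu_{\mathcal W,i}|\operatorname{area}(\mathcal W\cap D')\le r^{E-1},$$
and summing over $i$ proves (4).

Now fix a wall $\mathcal W$. The segment meets it at time $s$ and position $x$ exactly when $X=(x-sY)/(1-s)$. This map is injective on $(0,1)\times\mathcal W$. Its derivative in $s$ is $(X-Y)/(1-s)$, so its Jacobian is $|\langle\nu_{\mathcal W},X-Y\rangle|(1-s)^{-E}$.

A crossing of $\mathcal W$ contributes $\psi(s)\|\delta_{\mathcal W}\|/|\langle\nu_{\mathcal W},X-Y\rangle|$ to the sum in the lemma. By a change of variables, the expected contribution of $\mathcal W$ is
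$$\int_0^1\frac{\psi(s)}{((1-s)\rho)^E}\,\|\delta_{\mathcal W}\|\operatorname{area}\big(\mathcal W\cap((1-s)D+sY)\big)\,ds .$$
Sum over the walls and apply (4) with $r=(1-s)\rho$. ∎

*Proof of Lemma 2.* Let $\xi,\xi',\xi''$ be independent and uniform on $[0,1]^E$. For $\theta\in\Theta=\{1/n,2/n,\dots,1\}$ define
$$X_\theta=u+\frac{\theta\xi}E,\qquad Y=v+\frac{\xi'}{nE},\qquad Y'=u+\frac{\xi''}{nE}.$$

**Step 1: A walk at a fixed scale.** Fix $\theta$ and consider the walk from $X_\theta$ to $Y$. Telescoping gives
$$\sum_j\beta_j=\langle\ell(Y)-\ell(X_\theta),X_\theta-Y\rangle\le\|X_\theta-Y\|_1\le3. \tag{5}$$
Let $L_\theta$ be the length of the steps with $s_j\le1-n^{-5}$, and let $L'_\theta$ be the length of the remaining steps.

Condition on a value of $Y$ with $\Delta_u(\ell(Y))\le\theta$. By (3), $\langle\ell_{a_j},X_\theta\rangle$ increases along the walk. Since $\|X_\theta-u\|_1\le\theta$, it follows that
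$$\Delta_u(\ell_{a_j})\le2\theta\ \text{ for all }j,\qquad\sum_js_j\beta_j=\langle\ell(Y)-\ell(X_\theta),X_\theta\rangle\le2\theta. \tag{6}$$
Combining (5) and (6) gives $\sum_j(s_j+1/n)\beta_j\le5\theta$. Apply Cauchy–Schwarz and then Lemma 7 with $\rho=\theta/E$ and $\psi(s)=\mathbb 1\{s\le1-n^{-5}\}/(s+1/n)$:
$$\mathbb E[L_\theta\mid Y]\le\sqrt{5\theta\cdot\frac{E^2}\theta\int_0^{1-n^{-5}}\frac{ds}{(s+1/n)(1-s)}}\le6E\sqrt{\log n}. \tag{7}$$
Here we used that the integral is at most $\log(n+1)+5\log n\le7\log n$.

For the last steps we use the randomness of $Y$ instead, with no assumption on its gap. Condition on $X_\theta$ and apply Lemma 7 to the reversed walk with $\rho=1/(nE)$. Together with (5) and Cauchy–Schwarz this gives
$$\mathbb E[L'_\theta]\le\sqrt{3\cdot nE^2\cdot2n^{-5}}\le\frac{3E}{n^2}. \tag{8}$$

**Step 2: Choosing the scale.** Let $\tau$ be the smallest element of $\Theta$ that is at least $\Delta_u(\ell(Y))$. It is a function of $Y$, and
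$$\frac1n\le\mathbb E[\tau]\le\Delta_u(\bar\ell(v))+\frac1n.$$
Walk from $Y'$ to $X_\tau$, and then from $X_\tau$ to $Y$. Let $w_{ab}$ be the expected number of steps from $a$ to $b$. The steps sum to $\ell(Y)-\ell(Y')$, which proves (a).

Let $f$ be either the constant $1$ or $\tau$. Applying (7) conditionally on $Y$, and summing (8) over $\Theta$, gives
$$\mathbb E[f\,(L_\tau+L'_\tau)]\le6E\sqrt{\log n}\,\mathbb E[f]+\frac{3E}n\le9E\sqrt{\log n}\,\mathbb E[f].$$
Since $\Delta_u(\ell(Y'))\le1/n\le\tau$, Step 1 also applies with $Y'$ in place of $Y$. Conditioning on $(Y,Y')$ gives the same bound for the first half of the walk. The total length $L$ therefore satisfies $\mathbb E[fL]\le\Lambda\,\mathbb E[f]$.

Taking $f=1$ proves (b). By (6), every action visited has gap at most $2\tau$ at $u$, so taking $f=\tau$ proves (c). ∎

## B Bounding the probe constant

*Proof of Lemma 3.* Fix neighbors $a,b$ and let $\delta=\ell_b-\ell_a$.

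Suppose first that the game is nondegenerate. Then $\delta_i=\phi(\Phi_{ai})-\psi(\Phi_{bi})$ for some functions $\phi,\psi:[F]\to\mathbb R$. Let $r_0<\dots<r_k$ be the values taken by these two functions, so that $k<2F$. For $j\in[k]$ put $c_j=r_j-r_{j-1}$, and let $\chi_j$ be the vector of the probe $(a,b,\{\phi\ge r_j\},\{\psi\ge r_j\})$. Then $\delta=\sum_jc_j\chi_j$.

Every nonzero entry $\chi_{ji}$ has the sign of $\delta_i$, so the vectors $\chi_j$ have nonnegative inner products. Hence
$$\sum_jc_j\|\chi_j\|\le\sqrt{k\sum_jc_j^2\|\chi_j\|^2}\le\sqrt{2F}\,\|\delta\|.$$

In the general case, $\delta$ lies in the span of the $0/1$ vectors of the probes $(c,c,\{f\},\emptyset)$ with $c\in\mathcal N_{ab}$ and $f\in[F]$. Choose a basis $\chi_1,\dots,\chi_k$ of this span from among these vectors, and write $\delta=\sum_jc_j\chi_j$. The Gram determinant of the basis is a positive integer. Cramer's rule and Hadamard's inequality therefore give $|c_j|\le\|\delta\|\prod_{l\ne j}\|\chi_l\|$. Since $k\le E$ and $\|\chi_l\|\le\sqrt E$, we obtain $\sum_j|c_j|\|\chi_j\|\le E^{1+E/2}\|\delta\|$. ∎

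## C Redistribution properties

*Proof of Lemma 5.* The function
$$(p,u)\mapsto\langle\ell_p-m_t,u\rangle+\lambda\operatorname{tr}(\Sigma_t^{-1}Q(p^+)^{-1})$$
is continuous, convex in $p$ and affine in $u$. By the minimax theorem there is a $\bar u_t$ such that $(p_t,\bar u_t)$ is a saddle point. Abbreviate $\Delta=\Delta_{\bar u_t}$. Then $p_t$ minimizes
$$J(p)=\sum_zp_z\Delta(\ell_z)+\lambda\operatorname{tr}(\Sigma_t^{-1}Q(p^+)^{-1}).$$
The partial derivative of $J$ in $p_z$ at $p_t$ is $\Delta(\ell_z)-\lambda(1-1/n)\sigma_{tz}^2$. Moreover,
$$(1-1/n)\sum_zp_{tz}\sigma_{tz}^2\le\sum_zp^+_{tz}\sigma_{tz}^2=\alpha_t.$$
First-order optimality therefore shows that, for every probe $z$,
$$\Delta(\ell_z)-\lambda(1-1/n)\sigma_{tz}^2\ \ge\ \Delta(\ell_{p_t})-\lambda\alpha_t. \tag{9}$$

Part (a): Apply (9) to a probe whose two actions are optimal at $\bar u_t$. This gives $\Delta(\ell_{p_t})\le\lambda\alpha_t$. By the saddle point property,
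$$\langle\ell_{p_t}-m_t,u_t\rangle\le\langle\ell_{p_t}-m_t,\bar u_t\rangle=\Delta(\ell_{p_t})-\Delta(m_t)\le\lambda\alpha_t-\Delta(m_t).$$
Replacing $p_t$ by $p_t^+$ adds at most $1/n$ to the loss.

Part (b): This follows from (9), because $\Delta(\ell_{p_t})\ge0$ and $1-1/n\ge1/2$.

Part (c): Since $\pi^+=\pi$ and $\Sigma_t\succeq\Sigma_1$,
$$\lambda\alpha_t\le J(p_t)\le J(\pi)\le1+\lambda\operatorname{tr}(\Sigma_1^{-1}Q(\pi)^{-1})\le2.$$
The bound on $\sigma_{tz}^2$ now follows from (b). ∎

## D Stability of the perturbed leader

*Proof of Lemma 6.* Condition on the first $t-1$ rounds. Write $U,\Sigma,Q,m,\alpha,\Delta$ for $\hat U_t,\Sigma_t,Q_t,m_t,\alpha_t,\Delta_{\bar u_t}$. Let $H(x,S)=-\nabla_x^2\Psi(x,S)\succeq0$. We use the standard Gaussian identities, in which $\zeta\sim N(0,S)$:
$$\nabla_x\Psi(x,S)=\mathbb E[y(x+\zeta)]-y_0,\qquad H(x,S)=-\mathbb E[(y(x+\zeta)-y_0)\zeta^\top]S^{-1},$$
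$$\frac d{ds}\Psi(x,S+sS')=-\frac12\operatorname{tr}\big(H(x,S+sS')S'\big).$$

**Step 1: Comparing Hessians.** Let $\kappa=1+8/\lambda$ and $\bar H=H(U,\kappa\Sigma)$. We claim that
$$H(U+b,S)\preceq2\bar H\quad\text{whenever}\quad b^\top\Sigma^{-1}b\le\frac6\lambda\ \text{ and }\ \Sigma\preceq S\preceq\Big(1+\frac2\lambda\Big)\Sigma. \tag{10}$$
Use coordinates in which $\Sigma=I$. By Cauchy–Schwarz,
$$\frac{\|x\|^2}{\kappa}\le\frac{\|x-b\|^2}{1+2/\lambda}+\frac{\|b\|^2}{6/\lambda}\le(x-b)^\top S^{-1}(x-b)+1 .$$
Since also $\det S\ge1$, the ratio of the density of $N(b,S)$ to that of $N(0,\kappa\Sigma)$ is everywhere at most $\kappa^{E/2}e^{1/2}\le e^{5/8}<2$.

For $X\sim N(x,S)$ and $w\in T$,
$$w^\top H(x,S)w=\lim_{\varepsilon\to0}\varepsilon^{-2}\,\mathbb E\big[2h(X)-h(X+\varepsilon w)-h(X-\varepsilon w)\big].$$
The integrand is nonnegative because $h$ is concave, so the comparison of densities proves (10).

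**Step 2: Expanding the potential.** Lemma 5(c) gives $\hat u_t^\top\Sigma^{-1}\hat u_t\le6/\lambda$ and $Q^{-1}\preceq\alpha\Sigma\preceq(2/\lambda)\Sigma$. First move the mean from $U$ to $U+\hat u_t$, and then move the covariance from $\Sigma$ to $\Sigma+Q^{-1}$. The bound (10) applies throughout, so
$$\Psi_{t+1}\ge\Psi_t+\langle m-y_0,\hat u_t\rangle-\hat u_t^\top\bar H\hat u_t-\operatorname{tr}(\bar HQ^{-1}).$$
Taking expectations and using (2),
$$\langle m-y_0,u_t\rangle\le\mathbb E_{t-1}[\Psi_{t+1}]-\Psi_t+2\operatorname{tr}(\bar HQ^{-1}). \tag{11}$$

**Step 3: Bounding the trace.** Let $\zeta\sim N(0,\kappa\Sigma)$, $y=y(U+\zeta)$ and $W=Q^{-1}(\kappa\Sigma)^{-1}\zeta$. The formula for $H$ gives $\operatorname{tr}(\bar HQ^{-1})=-\mathbb E\langle y,W\rangle$. By Lemma 5(b),
$$\operatorname{Var}\langle\chi_z,W\rangle=\frac{\sigma_{tz}^2}\kappa\le2\alpha+\frac{2\Delta(\ell_z)}\lambda .$$

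To apply Lemma 4 we need the mean gap of $y$. The relative entropy of $N(U,\kappa\Sigma)$ with respect to $N(U,\Sigma)$ is at most
$$\frac E2(\kappa-1-\log\kappa)\le\frac{16E}{\lambda^2}\le\frac1\lambda.$$
Let $X\sim N(U,\Sigma)$, so that $\mathbb E[\Delta(y(X))]=\Delta(m)$. The Donsker–Varadhan inequality and the bound $e^x\le1+2x$ on $[0,1]$ show that
$$\mathbb E[\Delta(y)]\le\frac1\lambda+\log\mathbb E\big[e^{\Delta(y(X))}\big]\le\frac1\lambda+2\Delta(m).$$
Lemma 4 with $c_0=2\alpha$ and $c_1=2/\lambda$ now gives
$$2\operatorname{tr}(\bar HQ^{-1})\le2\sqrt{\frac{8\Gamma^2}\lambda\Big(\lambda\alpha+\Delta(m)+\frac1\lambda+\frac1n\Big)}\le\frac{8\Gamma^2+1}\lambda+\lambda\alpha+\Delta(m)+\frac1n .$$
Substitute this into (11) and use $\Gamma\ge1$. ∎

## E Lower bounds

Both lower bounds use a version of Assouad's method.

**Lemma 8.** *Let $G$ have $F=2$, let $u^\sigma\in\mathcal P$ for $\sigma\in\{-1,1\}^k$, and let $g>0$ and $0<\varepsilon\le\frac18\sqrt{k/n}$. Suppose that:*

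*(i) $\Delta_{u^\sigma}(\ell_a)=g\sum_{l=1}^k(1+\sigma_lD_{al})$ for some numbers $D_{al}\in[-1,1]$;*

*(ii) there are disjoint sets of actions $\mathcal B_1,\dots,\mathcal B_k$ such that flipping $\sigma_l$ changes the feedback distribution only for actions in $\mathcal B_l$. For these actions the two Bernoulli parameters lie in $[1/6,5/6]$ and differ by at most $2\varepsilon$.*

*Then $R_n^*(G)\ge nkg/2$.*

*Proof.* Fix a policy. Let $\mathbb P_\sigma$ be the law of its actions and feedback when the outcomes are independent samples from $u^\sigma$. Write $\sigma^l$ for $\sigma$ with coordinate $l$ flipped, and $N_l$ for the number of plays in $\mathcal B_l$. The chain rule, with each relative entropy bounded by the $\chi^2$-divergence, gives
$$\operatorname{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^l})\le\frac{4\varepsilon^2}{5/36}\,\mathbb E_\sigma[N_l]\le32\varepsilon^2\,\mathbb E_\sigma[N_l].$$
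Let $d_l$ be the total variation distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^l}$, averaged over $\sigma$. Since $\sum_lN_l\le n$, the inequalities of Pinsker and Jensen give $\frac1k\sum_ld_l\le4\varepsilon\sqrt{n/k}\le1/2$.

Pairing $\sigma$ with $\sigma^l$ shows that the average over $\sigma$ of $\sigma_l\,\mathbb E_\sigma\sum_tD_{A_tl}$ is at least $-nd_l$. The expected regret under $u^\sigma$ is at least $\mathbb E_\sigma\sum_t\Delta_{u^\sigma}(\ell_{A_t})$. By (i), its average over $\sigma$ is at least $ng\sum_l(1-d_l)\ge nkg/2$. Hence some outcome sequence has at least this expected regret. ∎

*Proof of Theorem 1(b).* Take Example 1 with $k=\lfloor E/2\rfloor-1\ge E/5$ and $m=2k+1$ products. If $E$ is odd, add a second copy of the browsing outcome, which receives probability zero below. An action is a vector $x\in\{0,\frac12,1\}^m$ with $k$ zeros and $k$ ones. If $x_j=1/2$, then its feedback is the indicator of the outcomes that are either browsing or product $j$.

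**Step 1: Checking observability.** By the rearrangement inequality, the optimal actions at $u$ are those that assign their weights in increasing order to the products sorted by decreasing probability. Each action is uniquely optimal on a nonempty open subset of $\mathcal P$, so the game is nondegenerate.

Let $x,x'$ be neighbors. The points of $\mathcal P$ with two or more tied pairs of products form a set of dimension at most $E-3$. Hence $C_x\cap C_{x'}$ contains a point with at most one tied pair. It follows that $x$ and $x'$ differ by exchanging the weights of two products $i,j$ that are adjacent in the sorted order.

Distinct adjacent weights include $1/2$, so the trial products of the two actions are $i$ and $j$. Thus $\ell_x-\ell_{x'}=\pm\frac12(e_i-e_j)$. Up to sign, $e_i-e_j$ is the difference of their feedback indicators, so the game is locally observable.

**Step 2: Defining the alternatives.** Let $\varepsilon=\min\{\frac1{2m},\frac18\sqrt{k/n}\}$, and for $l\in[k]$ set
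$$u^\sigma_0=\frac12,\qquad u^\sigma_{2l-1}=\frac1{2m}+\sigma_l\varepsilon,\qquad u^\sigma_{2l}=\frac1{2m}-\sigma_l\varepsilon,\qquad u_m^\sigma=\frac1{2m}.$$
The expected loss of $x$ is $\frac14+\varepsilon\sum_l\sigma_l(x_{2l-1}-x_{2l})$. Its minimum is $\frac14-k\varepsilon$, attained with product $m$ on trial. So (i) holds with $g=\varepsilon$ and $D_{xl}=x_{2l-1}-x_{2l}$.

With product $j$ on trial, the sensor fires with probability $\frac12+u^\sigma_j\in[\frac12,\frac56]$. So (ii) holds when $\mathcal B_l$ is the set of actions whose trial product is $2l-1$ or $2l$. Lemma 8 gives
$$R_n^*(G)\ge\frac{nk\varepsilon}2\ge\min\Big\{\frac n{12},\ \frac{\sqrt{k^3n}}{16}\Big\}.\qquad∎$$

*Proof of Theorem 2(b).* Let $m=E-2$. Alon and Vu [1997] proved that the largest absolute value of an entry in the inverse of an invertible $m\times m$ matrix with entries in $\{0,1\}$ is $\mu=m^{(1/2+o(1))m}$. Choose such a matrix $B$ and indices $i^*,j^*$ with $|(B^{-1})_{i^*j^*}|=\mu$. Let $B_j$ be row $j$ of $B$, and put $\delta=e_{i^*}-e_{m+1}/m$.

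The game has two actions with loss vectors $(\mathbf 1\pm\delta)/2$ and constant feedback. It has $m+1$ further actions with loss vector $\mathbf 1/2$. Their feedback vectors, written with symbols $0$ and $1$, are $(B_j,1,0)$ for $j\in[m]$, and $e_{m+1}$.

The hyperplane $\delta^\perp$ passes through the interior point $u=(\frac1{3m},\dots,\frac1{3m},\frac13,\frac13)$. The first two actions are therefore the only neighbors, and their set $\mathcal N_{ab}$ contains every action. Since $B$ is invertible, $\delta$ lies in the span of the feedback vectors, so the game is locally observable.

Let $\varepsilon=1/(8\sqrt n)$ and
$$w=\big(B^{-1}e_{j^*},\ 0,\ -\mathbf 1^\top B^{-1}e_{j^*}\big).$$
For large $n$, both $u^\sigma=u+\sigma\varepsilon w$ with $\sigma\in\{-1,1\}$ lie in $\mathcal P$. Since $|\langle\delta,w\rangle|=\mu$, condition (i) holds with $k=1$ and $g=\mu\varepsilon/2$.

Only the action with feedback $(B_{j^*},1,0)$ distinguishes the two distributions. Its Bernoulli parameters differ by $2\varepsilon$ and lie in $[\frac13-\varepsilon,\frac23+\varepsilon]\subset[\frac16,\frac56]$, which gives (ii). Lemma 8 yields $R_n^*(G)\ge\mu\sqrt n/32$ for all sufficiently large $n$. ∎
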